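# The Nyquist Stability Vector Test Is Exact for Four-Axis Reset Control Systems with a Moving Reset Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_\beta$ condition and its graphical form, the Nyquist stability vector (NSV) test, are sufficient for stability of a loop with a first-order reset element. This article identifies a stability property for which they are also necessary. Take $p$ identical copies of the loop, with reset value $|\gamma|<1$, and apply the zero-crossing law in a moving orthonormal frame. For a stable base linear system and $p\ge4$, the test holds if and only if the system is exponentially stable uniformly over all frames. The worst growth rate has an exact frequency-domain formula that does not depend on $\gamma$. Both results allow a true time delay, and four cannot be replaced by three. For a Clegg integrator triggered by its own input, every positive delay destabilizes even two axes, in any frame rotating at a sufficiently high constant speed.

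## I. Introduction

Reset control, which began with the Clegg integrator (CI) [1], is usually designed from frequency response functions (FRFs). Its standard stability test is the $H_\beta$ condition. In [2], this condition was proved equivalent to the existence of a quadratic Lyapunov function. In [3], it was turned into a test on the angle of a planar curve, the NSV. In [4], that test was extended to loops with a parallel branch and a feedthrough term.

The test has three conspicuous features. It restricts the spread of the NSV angle to less than $\pi$. It does not depend on the reset value $\gamma\in(-1,1)$. It also rejects every CI loop that contains a delay [4, Corollary 2]. These features could be artifacts of quadratic Lyapunov functions, so we ask: *when the NSV test fails, which reset system built from the same loop actually loses stability?*

The existing results do not settle this question. The equivalence in [2] concerns a certificate, and failure of a certificate does not produce a trajectory. The delay criteria in [5], [6], the piecewise quadratic criteria in [7], and the scaled graph criteria in [8] are sufficient conditions. In [9], resets are shown to destabilize a particular delayed loop.

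The closest ideas come from robust control. Quadratic tests can become exact when real perturbations are replaced by complex ones [10], or when all signals satisfying certain integral constraints are admitted [11]. We borrow from that theory the use of rotating signals and of mixtures of frequencies. A reset loop is more restrictive: its trigger must vanish at each jump, and each jump must multiply a state by exactly $\gamma$.

We study identical axes whose resets are performed in a moving frame. The contributions are as follows:

- For four or more axes, we compute the worst growth rate over all frames, with or without delay. For a stable base linear system, the NSV test is then necessary and sufficient for uniform exponential stability.
- Under the same assumptions, an exponentially growing solution exists exactly when two NSV angles differ by more than $\pi$.
- We give a loop that is stable on three axes for all frames and unstable on four axes for some frame.
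- We show that, with delay, a CI loop with stable base linear system is unstable on four axes for some frame. Without a shaping filter, two axes and a fast uniform rotation suffice.

The instability results concern several axes. They do not assert that the single-axis loop is unstable.

Section II describes the system and the test. Section III states the main results, and Section IV treats delay. Section V gives two examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. System description

One axis has the architecture of [4], with zero reference and disturbance. Between resets, the reset element obeys
$$\dot x_r=-\omega_rx_r+u_1,\qquad u_r=\omega_kx_r+D_ru_1 .$$
Its base linear transfer function is $R(s)=\omega_k/(s+\omega_r)+D_r$. At a zero of the trigger $e_r$, the state $x_r$ jumps to $\gamma x_r$. The linear part is
$$u_1=-L\,(u_r+C_3u_1),\qquad e_r=C_su_1,\qquad L(s)=C_1(s)C_2(s)G(s)e^{-sT},$$
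where the delay $T\ge0$ acts at the plant input. The CI is the case $\omega_r=0$.

**Assumption 1** (in force throughout). The filters $C_1,C_2,C_3,C_s$ are proper and rational, $G$ is strictly proper and rational, and $LC_s\not\equiv0$. Also $\omega_k>0$, $\omega_r\ge0$ and $-1<\gamma<1$.

Collect the states in $z\in\mathbb R^n$, with $x_r$ first. The base linear system is
$$\dot z(t)=Az(t)+A_1z(t-T),\qquad x_r=b^\top z,\qquad e_r=cz, \tag{1}$$
where $b=(1,0,\dots,0)^\top$ and $cb=0$. For $T=0$ we take $A_1=0$. Let $\alpha$ be the largest real part of its characteristic roots.

For $p$ axes, let the columns of $X\in\mathbb R^{n\times p}$ be their states. The vectors of reset states and of triggers are
$$x=X^\top b\in\mathbb R^p,\qquad e=X^\top c^\top\in\mathbb R^p .$$

**Definition 1.** A *frame* is a continuous, piecewise $C^1$ function $Q:[0,\infty)\to SO(p)$, with columns $q_i$. Channel $i$ may reset at time $t$ if $\langle q_i(t),e(t)\rangle=0$. The reset is
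$$X^+=X+bm^\top,\qquad m=-(1-\gamma)\langle q_i,x\rangle q_i . \tag{2}$$
A *solution* starts from a bounded measurable history on $[-T,0]$. It has finitely many resets on each compact subinterval of its domain, and its columns obey (1) between resets.

A solution is *regular* if it is defined for all $t\ge0$, its resets have a positive dwell time, and every zero of every $\langle q_i,e\rangle$ at a positive time is a sign change at which channel $i$ resets.

Our upper bounds cover all solutions, including those that skip resets. The unstable solutions that we construct on two and four axes are regular.

**Remark 1.** For $p=1$ this is the loop of [4], and a constant frame gives $p$ independent copies of it. A moving frame has no effect on the base linear system. For $T=0$, the matrix $Z=XQ$ obeys $\dot Z=AZ+Z\Omega(t)$, where $\Omega=Q^\top\dot Q$ is skew-symmetric. The system then consists of $p$ ordinary reset loops with a gyroscopic coupling.

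**Definition 2.** The *growth rate* $\lambda_p$ is the infimum of the $\sigma$ for which there is an $M$ such that
$$\|X(t)\|\le Me^{\sigma t}\|X\|_0$$
for all frames and all solutions. Here $\|\cdot\|$ is the Frobenius norm and $\|X\|_0=\sup_{[-T,0]}\|X\|$. The $p$-axis system is *uniformly exponentially stable* if $\lambda_p<0$.

Skipping all resets and adding axes at rest show that $\alpha\le\lambda_1\le\lambda_2\le\cdots$. Every reset satisfies
$$\langle m,e\rangle=0,\qquad |m|^2+2\langle m,x\rangle\le0 . \tag{3}$$
In particular, resets do not increase $\|X\|$, so $\lambda_p<\infty$. Conversely, a nonzero jump $m$ is a permitted reset in the direction $m/|m|$ if and only if
$$\langle m,e\rangle=0,\qquad |m|^2+(1-\gamma)\langle m,x\rangle=0 . \tag{4}$$

### B. The NSV test and a supporting lemma

Let $g$ solve (1) with $g(0)=b$ and $g(t)=0$ for $t<0$. For every $\alpha'>\alpha$, solutions of (1) and their derivatives are $O(e^{\alpha't})$, uniformly over bounded sets of histories [12]. The Laplace transforms of $b^\top g$ and $cg$ are
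$$W=\frac1{s+\omega_r-\Lambda},\qquad E=C_s\Lambda W,\qquad\text{where}\quad \Lambda=\frac{-\omega_kL}{1+L(C_3+D_r)} . \tag{5}$$
Expanding $(sI-A-A_1e^{-sT})^{-1}$ on a half-plane $\operatorname{Re}s\ge\sigma>\alpha$ shows that
$$W-1/s,\ E,\ W',\ E'\ \text{ are }\ O(|s|^{-2})\quad\text{as }|s|\to\infty. \tag{6}$$

Put $H_\beta=W+\beta E$. The even function $e^{-\sigma|t|}(b^\top+\beta c)g(|t|)$ has Fourier transform $2\operatorname{Re}H_\beta(\sigma+j\omega)$. Inversion at $t=0$ gives
$$\int_{\mathbb R}\operatorname{Re}W(\sigma+j\omega)\,d\omega=\pi,\qquad\int_{\mathbb R}\operatorname{Re}E(\sigma+j\omega)\,d\omega=0 . \tag{7}$$

With $M_1=1+L(R+C_3)$, the NSV of [4, Definition 4] is
$$(\mathcal N_x,\mathcal N_y)=|M_1|^2\,(-\operatorname{Re}E,\ \omega_k\operatorname{Re}W),\qquad s=j\omega . \tag{8}$$
Its angle $\theta_{\mathcal N}(\omega)$ is taken in $[-\frac\pi2,\frac{3\pi}2)$.

**Definition 3.** A loop with $\alpha<0$ *passes the NSV test* if, for some $\beta\in\mathbb R$,
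$$\inf_{\omega\in\mathbb R}\,(1+\omega^2)\operatorname{Re}H_\beta(j\omega)>0 .$$

For $T=0$ this is strict positive realness of $H_\beta$, which is the property checked by the angle conditions of [3], [4]. We also use the shifted version
$$\mathcal S=\{\sigma>\alpha:\ \exists\beta\ \forall\omega\ \ \operatorname{Re}H_\beta(\sigma+j\omega)\ge0\},\qquad\sigma_*=\inf\mathcal S .$$

**Lemma 1.**

(a) If $\sigma\in\mathcal S$ with parameter $\beta$, and $\sigma'>\sigma$, then $\inf_\omega(1+\omega^2)\operatorname{Re}H_\beta(\sigma'+j\omega)>0$.

(b) A number $\sigma>\alpha$ lies outside $\mathcal S$ if and only if there are points $s_l=\sigma+j\omega_l$, $l=1,2$, such that
$$\operatorname{Re}E(s_1)>0>\operatorname{Re}E(s_2),\qquad\sum_{l=1}^2\frac{\operatorname{Re}W(s_l)}{|\operatorname{Re}E(s_l)|}<0 . \tag{9}$$

(c) A loop with $\alpha<0$ passes the NSV test if and only if $\sigma_*<0$.

*Proof.* (a) With $\Delta=\sigma'-\sigma$, the Poisson formula reads
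$$\operatorname{Re}H_\beta(\sigma'+j\omega)=\frac1\pi\int_{\mathbb R}\frac{\Delta\,\operatorname{Re}H_\beta(\sigma+j\nu)}{\Delta^2+(\omega-\nu)^2}\,d\nu .$$
The numerator is nonnegative. By (7), it is bounded away from zero on some bounded interval, and this interval gives the bound.

(b) Under (9), the sum $\sum_l\operatorname{Re}H_\beta(s_l)/|\operatorname{Re}E(s_l)|$ is negative for every $\beta$, so $\sigma\notin\mathcal S$.

For the converse, $\operatorname{Re}E(\sigma+j\omega)$ is real-analytic in $\omega$ and not identically zero. Its zeros are therefore isolated, and it takes both signs by (7). If no pair satisfies (9), there is a real $\beta$ with
$$\sup_{\operatorname{Re}E>0}\frac{-\operatorname{Re}W}{\operatorname{Re}E}\le\beta\le\inf_{\operatorname{Re}E<0}\frac{-\operatorname{Re}W}{\operatorname{Re}E}.$$
Then $\operatorname{Re}H_\beta\ge0$ away from the zeros of $\operatorname{Re}E$, and on the whole line by continuity.

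(c) By (6), $(1+\omega^2)|H_\beta(\sigma+j\omega)-H_\beta(j\omega)|\le C|\sigma|$ for small $\sigma$. Passing the test therefore puts a negative number in $\mathcal S$. The converse follows from (a). ∎

## III. Exactness of the NSV test for multi-axis reset control systems

The first theorem determines the growth rate. It does not require a stable base linear system.

**Theorem 1.** Under Assumption 1, for every $T\ge0$:

(i) $\lambda_p\le\sigma_*$ for every $p\ge1$.

(ii) For every $\sigma\in(\alpha,\sigma_*)$ there are $h>0$, a four-axis frame $Q$ and a nonzero regular solution $X$ such that $Q^\top\dot Q$ is $h$-periodic and
$$X(t+h)Q(t+h)=e^{\sigma h}X(t)Q(t).$$

Consequently,
$$\lambda_p=\sigma_*\qquad\text{for all }p\ge4\text{ and all }\gamma\in(-1,1).$$

*Proof.* Parts (i) and (ii) are proved in Appendices I and II. The last statement follows from them and from $\alpha\le\lambda_4\le\lambda_p$. ∎

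For $T=0$, part (i) amounts to summing the Lyapunov function of [2] over the axes. The proof given here also covers delay, without the Padé approximation used in [4]. Part (ii) is the converse, and it gives the test the following meaning.

**Corollary 1.** Let $\alpha<0$ and $p\ge4$.

(a) The $p$-axis system is uniformly exponentially stable if and only if the loop passes the NSV test.

(b) Some frame admits an exponentially growing solution if and only if there are two frequencies, at which the NSV is finite and $\mathcal N_x\neq0$, such that
$$\theta_{\mathcal N}(\omega_1)-\theta_{\mathcal N}(\omega_2)>\pi . \tag{10}$$

*Proof.* Part (a) is Theorem 1 combined with Lemma 1(c).

For (b), both (10) and condition (9) at $\sigma=0$ require $\mathcal N_x(\omega_1)<0<\mathcal N_x(\omega_2)$. For such a pair, write $\theta_{\mathcal N}(\omega_1)=\pi-\phi_1$ and $\theta_{\mathcal N}(\omega_2)=\phi_2$, with $|\phi_l|<\pi/2$. By (8), the sum in (9) equals $(\tan\phi_1+\tan\phi_2)/\omega_k$. It is negative exactly when $\phi_1+\phi_2<0$, which is (10).

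If a solution grows exponentially, then $\sigma_*>0$, so (9) holds at $\sigma=0$. A small change of the frequencies avoids the isolated zeros and poles of $M_1$. Conversely, (9) at $\sigma=0$ persists for small $\sigma>0$. Lemma 1 then gives $\sigma_*>0$, and Theorem 1(ii) applies. ∎

Thus, once base linear stability is known, FRF data at two frequencies can certify instability on four axes.

The next theorem shows that three axes behave differently when the test is marginal at two nonresonant frequencies.

**Theorem 2.** Let $T=0$, let $A$ be Hurwitz, and let $(A,b)$ be controllable. Suppose that, for some $\beta$ and some $0<\omega_1<\omega_2$:

- $\operatorname{Re}H_\beta(j\omega)\ge0$, with equality exactly at $\pm\omega_1,\pm\omega_2$;
- $\lim_{\omega\to\infty}\omega^2\operatorname{Re}H_\beta(j\omega)>0$;
- $\operatorname{Re}E(j\omega_1)\operatorname{Re}E(j\omega_2)<0$;
- $\omega_2\ne3\omega_1$ and $|E(j\omega_1)|\ne|E(j\omega_2)|$.

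Then $\lambda_4=0$, whereas $\sup_{|\gamma|<1}\lambda_3<0$.

*Proof.* Appendix III. ∎

Section V-A gives a loop satisfying these hypotheses. Hence four is the least number of axes for which Corollary 1 holds.

## IV. Effect of delay

The NSV test imposes two restrictions on a CI loop: relative degree one, and no delay [3], [4]. Both are necessary for uniform exponential stability on four axes.

**Corollary 2.** Let $\alpha<0$.

(a) If $LC_s$ has relative degree at least two, then $\lambda_4\ge-\omega_r$.

(b) If $\omega_r=0$ and $T>0$, then some four-axis frame admits an exponentially growing regular solution.

*Proof.* (a) By (5), $\omega^2\operatorname{Re}H_\beta(\sigma+j\omega)\to\sigma+\omega_r$ for every $\beta$. Hence $\sigma_*\ge-\omega_r$.

(b) Suppose that $0\in\mathcal S$. Then $\kappa(t)=(b^\top+\beta c)g(|t|)$ is a positive definite function for some $\beta$. The plant does not respond before time $T$, so $\kappa=1$ on $[-T,T]$. Positive definiteness gives
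$$|\kappa(t+T)-\kappa(t)|^2\le2\kappa(0)\big(\kappa(0)-\kappa(T)\big)=0 .$$
This contradicts $\kappa(t)\to0$. Thus (9) holds at $\sigma=0$, and therefore also at some $\sigma>0$. Lemma 1 and Theorem 1(ii) finish the proof. ∎

The frame in Theorem 1 is designed for one particular solution. Without a shaping filter, no such design is needed for a CI.

**Theorem 3.** Let $\omega_r=0$, $C_s=1$, $T>0$ and $\alpha<0$. There are $\sigma_0>0$ and $\nu_0$ such that, for every $\nu>\nu_0$, the two-axis system with frame
$$Q(t)=\begin{bmatrix}\cos\nu t&-\sin\nu t\\ \sin\nu t&\cos\nu t\end{bmatrix} \tag{11}$$
has a regular solution that grows at an exponential rate of at least $\sigma_0$.

*Proof.* Appendix IV. ∎

**Remark 2.** The mechanism can be described informally. In a fast frame, the resets keep $x$ nearly parallel to $e$. The delay allows $e$ to circle the origin without passing through it. The length of $x$ then integrates the length of $e$, and no reset removes this accumulation.

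## V. Illustrative examples

In both examples, $C_1=C_2=C_s=1$, $C_3=D_r=0$ and $\omega_k=1$, and the plant realization is minimal.

### A. A loop that is stable on three axes and unstable on four

Take $T=0$, $\omega_r=1$ and
$$G(s)=\frac{-s^2(3s+4)}{s^5+6s^4+14s^3+18s^2+12s+8}.$$
The pair $(A,b)$ is controllable because $x_r$ is the input of a controllable plant. The characteristic polynomial is $(s+2)D(s)$, where
$$D(s)=s^5+5s^4+10s^3+9s^2+8s+4 .$$
The first column of the Routh table of $D$ is $1,5,\frac{41}5,\frac{189}{41},\frac{16}{189},4$, so $A$ is Hurwitz. For $\beta=1$,
$$H_1(s)=\frac{s^4+4s^3+9s^2+4s+4}{D(s)},\qquad\operatorname{Re}H_1(j\omega)=\frac{(\omega^2-1)^2(\omega^2-4)^2}{|D(j\omega)|^2}.$$
Furthermore,
$$E(s)=\frac{s^2(3s+4)}{(s+2)D(s)},\qquad E(j)=\frac{2-11j}5,\qquad E(2j)=-\frac{1+j}8 .$$
Theorem 2 applies with $\omega_1=1$ and $\omega_2=2$.

Now use the plant $G(s-\varepsilon)$ and $\omega_r=1-\varepsilon$. This replaces $A$ by $A+\varepsilon I$ and multiplies every solution by $e^{\varepsilon t}$. For all sufficiently small $\varepsilon>0$, and all $|\gamma|<1$,
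$$\alpha\le\lambda_1\le\lambda_2\le\lambda_3<0<\lambda_4=\varepsilon .$$
The proof of Theorem 2 uses compactness and does not give a numerical bound on $\varepsilon$.

### B. A first-order plant with a Clegg integrator

Take $\omega_r=0$ and $L(s)=e^{-sT}/(s+1)$. For $T=0$ we have $\alpha=-\frac12$, and
$$H_{1/2}(s)=\frac{s+\frac12}{(s+\frac12)^2+\frac34}$$
has positive real part on $\operatorname{Re}s>-\frac12$. Hence $\lambda_p=-\frac12$ for every $p$.

For small $T>0$ the base linear system remains stable. Lemma 2 in Appendix IV produces growing solutions from nondegenerate roots of $\Lambda(s)=\operatorname{Re}s$. With $s=T\xi+j\eta/T$, this equation becomes
$$\frac{-e^{-T^2\xi-j\eta}}{T+T^2\xi+j\eta}=\xi .$$
At $T=0$ it has the nondegenerate real solution $(\xi,\eta)=(2/\pi,\pi/2)$. The implicit function theorem gives
$$\lambda_2\ge\Big(\frac2\pi+o(1)\Big)T\qquad\text{as }T\downarrow0 .$$
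An arbitrarily small delay therefore changes the two-axis growth rate from $-\frac12$ to a positive number.

## VI. Conclusion

For a first-order reset element with $|\gamma|<1$ and a stable base linear system, the NSV test decides whether four identical axes are exponentially stable uniformly over all reset frames. Its threshold $\pi$, its independence of $\gamma$, and its rejection of delayed CI loops are exact properties of that system. Any less conservative single-axis test must therefore use information that is lost on four axes with a moving frame. The exact growth rates for two and three axes, and for frames of bounded speed, remain open.

## Appendix I. Proof of Theorem 1(i)

Fix $\sigma>\sigma_*$. Replacing $X$ by $e^{-\sigma t}X$ preserves the reset law and replaces $(A,A_1)$ by $(A-\sigma I,e^{-\sigma T}A_1)$. By Lemma 1(a), we may therefore assume
$$\sigma=0,\qquad\alpha<0,\qquad\operatorname{Re}H_\beta(j\omega)\ge\frac{\varepsilon}{1+\omega^2}$$
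for some $\varepsilon>0$. Let $\kappa(t)=(b^\top+\beta c)g(|t|)$. Then $\kappa(0)=1$, and $\kappa(t)-\varepsilon e^{-|t|}$ is positive definite because its Fourier transform is nonnegative.

Consider a solution on a compact interval $[0,\tau]$. List its resets in order of execution, with instants $t_k$ and jumps $m_k$. Let $X^0$ be the response without resets, and put $f=(X^0)^\top(b+\beta c^\top)$. Just before the $k$th reset,
$$x+\beta e=f(t_k)+\sum_{i<k}\kappa(t_k-t_i)m_i .$$
By (3), $|m_k|^2+2\langle m_k,x+\beta e\rangle\le0$. Summing over $k$ gives
$$\sum_{i,k}\kappa(t_k-t_i)\langle m_i,m_k\rangle\le-2\sum_k\langle m_k,f(t_k)\rangle . \tag{12}$$

Define $y(t)=\sum_{t_k<t}e^{-(t-t_k)}m_k$ for all $t\ge0$. Direct integration gives
$$2\|y\|_{L^2}^2=\sum_{i,k}e^{-|t_k-t_i|}\langle m_i,m_k\rangle,\qquad\sum_k\langle m_k,f(t_k)\rangle=\int_0^\infty\langle y,f-\dot f\rangle\,dt .$$
Hence (12) implies $\varepsilon\|y\|_{L^2}\le\|f-\dot f\|_{L^2}\le C\|X\|_0$. Here and below, $C$ does not depend on $\tau$, the frame or the solution.

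On $[0,\tau]$ we have
$$X(t)=X^0(t)+b\,y(t)^\top+\int_0^t(g+\dot g)(t-t')\,y(t')^\top dt' ,$$
where $\dot g$ is the ordinary derivative on $(0,\infty)$. Since $g+\dot g\in L^1$, it follows that $\|X\|_{L^2(0,\tau)}\le C\|X\|_0$.

Finally, $\|X\|^2$ does not increase at resets, and between resets its derivative is at most $C(\|X(t)\|^2+\|X(t-T)\|^2)$. Integration gives $\|X(\tau)\|\le C\|X\|_0$. ∎

## Appendix II. Proof of Theorem 1(ii)

We first drive (1) by a rotating train of jumps. We then split each jump into two exact resets and fit a frame to them.

**Step 1: trains of jumps.** For $\operatorname{Re}s>\alpha$ and $h>0$, put
$$\Phi_s(t)=\sum_{k\in\mathbb Z,\ kh<t}g(t-kh)\,e^{skh}.$$
This series converges. It obeys (1) between multiples of $h$, jumps by $be^{skh}$ at $kh$, and satisfies $\Phi_s(t+h)=e^{sh}\Phi_s(t)$. Define
$$W_h(s)=h\,b^\top\Phi_s(0),\qquad E_h(s)=h\,c\,\Phi_s(0).$$
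These are Riemann sums of the Laplace integrals. Thus $W_h\to W$ and $E_h\to E$ locally uniformly as $h\to0$.

Because $cb=0$, the function $c\Phi_s$ is continuous and piecewise $C^1$. The exponential bound on $\dot g$ gives
$$|h\,c\,\dot\Phi_s(t)|\le C\qquad(0<t<h), \tag{13}$$
uniformly for small $h$ and locally uniformly in $s$.

**Step 2: two frequencies.** Since $\sigma\notin\mathcal S$, there are $s_1,s_2$ satisfying (9). Write $-\zeta<0$ for the sum in (9). Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. For $m\in\mathbb C^2$, put
$$\mathsf x(m)=\big(W_h(s_l)m_l/h\big)_{l=1,2},\qquad\mathsf e(m)=\big(E_h(s_l)m_l/h\big)_{l=1,2}.$$
For small $h$, choose $m_l=h\,|\operatorname{Re}E_h(s_l)|^{-1/2}$. Then
$$|m|=O(h),\qquad\langle m,\mathsf e\rangle=0,\qquad\langle m,\mathsf x\rangle=-(\zeta+o(1))h . \tag{14}$$
As $h\to0$, the vectors $m/h$, $\mathsf x$ and $\mathsf e$ converge, and the limit of $\mathsf e$ is nonzero. By (14), the limits of $\mathsf x$ and $\mathsf e$ are linearly independent over $\mathbb R$.

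**Step 3: exact resets.** For $m,d\in\mathbb C^2$ and $0<\delta<h$, set $m'=m/2+d$ and $m''=m/2-d$. Let the four columns of $X$ be the real and imaginary parts of
$$m'_l\,\Phi_{s_l}(t)+m''_l\,\Phi_{s_l}(t-\delta),\qquad l=1,2 .$$
The jumps of $x$ at $0$ and $\delta$ are $m'$ and $m''$. Let $U(t)\in SO(4)$ represent $\operatorname{diag}(e^{j\omega_1t},e^{j\omega_2t})$. Then
$$X(t+h)=e^{\sigma h}X(t)U(h)^\top . \tag{15}$$
It therefore suffices to impose (4) at $0$ and at $\delta$.

This gives four real quadratic equations in $(m,d)$. As $\delta\downarrow0$, their coefficients converge to those of
$$\langle m',\mathsf e\rangle=\langle m'',\mathsf e\rangle=0,$$
$$|m'|^2+(1-\gamma)\langle m',\mathsf x\rangle=0,\qquad|m''|^2+(1-\gamma)\langle m'',\mathsf x+m'\rangle=0 .$$
Sums and differences turn these into
$$\langle m,\mathsf e\rangle=0, \tag{16}$$
$$\langle d,\mathsf e\rangle=0, \tag{17}$$
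$$(1+\gamma)|d|^2+\tfrac{3-\gamma}4|m|^2+(1-\gamma)\langle m,\mathsf x\rangle=0, \tag{18}$$
$$2\langle d,\,m+(1-\gamma)\mathsf x\rangle+(1-\gamma)\big(|d|^2-\tfrac14|m|^2\big)=0 . \tag{19}$$

Take $m$ from Step 2, so that (16) holds. Equation (18) says $|d|=\rho$, where
$$\rho^2=\frac{1-\gamma}{1+\gamma}\,(\zeta+o(1))\,h .$$
After substituting $|d|^2=\rho^2$, equations (17) and (19) define an affine plane in $\mathbb R^4$ at distance $O(h)$ from the origin. Since $\rho$ is of order $\sqrt h$, the plane meets the sphere $|d|=\rho$ for small $h$. The points of intersection lie outside the span of $\mathsf e$ and $m+(1-\gamma)\mathsf x$.

At such a point, the gradients of (17)–(19) with respect to $d$ are
$$\mathsf e,\qquad2(1+\gamma)d,\qquad2\big(m+(1-\gamma)\mathsf x\big)+2(1-\gamma)d,$$
and they are linearly independent. Equation (16) does not involve $d$ and has a nonzero gradient in $m$. The full Jacobian therefore has rank four.

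Fix a sufficiently small $h$. By the implicit function theorem, with the coefficients as parameters, the solution persists for small $\delta>0$. Both jumps are nonzero because $|d|>|m|/2$.

As $\delta\downarrow0$, the trigger $e(t)$ converges uniformly on $[0,h]$ to $(m_l\,c\Phi_{s_l}(t))_l$. By (13), this limit is within $O(h)$ of $\mathsf e$. For small $\delta$, the vector $e(t)$ therefore never vanishes.

**Step 4: the frame.** Put $\hat e=e/|e|$. Choose a smooth $h$-periodic unit vector $a(t)\in\mathbb R^4$ whose last three entries are positive. Let its first entry vanish only at $0$ and $\delta$ modulo $h$, with simple zeros. Consider
$$\mathcal Q_t=\{Q\in SO(4):\ Qa(t)=\hat e(t)\}.$$
At $t=0$, the first coordinate vector is orthogonal to $a(0)$, and $m'$ is orthogonal to $\hat e(0)$. Hence some $Q_0\in\mathcal Q_0$ has first column $m'/|m'|$. Likewise, some $Q_\delta\in\mathcal Q_\delta$ has first column $m''/|m''|$. By (15), $Q_h:=U(h)Q_0$ belongs to $\mathcal Q_h$.

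For a path $v$ of unit vectors, the solution of $\dot F_v=(\dot vv^\top-v\dot v^\top)F_v$ with $F_v(0)=I$ lies in $SO(4)$ and maps $v(0)$ to $v(t)$. Thus
$$\mathcal Q_t=F_{\hat e}(t)\,\mathcal Q_0\,F_a(t)^\top .$$
The set $\mathcal Q_0$ is a coset of $SO(3)$, so it is a connected manifold. There is consequently a continuous, piecewise $C^1$ selection $Q(t)\in\mathcal Q_t$ on $[0,h]$ through $Q_0$, $Q_\delta$ and $Q_h$. Extend it by $Q(t+h)=U(h)Q(t)$.

Now $Q^\top e=|e|\,a$. Only the first channel has zeros, and these are sign changes located exactly at the jumps of $X$. By (4), each jump is the reset (2) of that channel. Hence $X$ is regular, and the periodicity statements follow from (15). ∎

## Appendix III. Proof of Theorem 2

We have $0\in\mathcal S$. At $\omega_1$ and $\omega_2$, $\operatorname{Re}H_{\beta'}=(\beta'-\beta)\operatorname{Re}E$, and these two values cannot both be positive. The NSV test therefore fails, so $\lambda_4=\sigma_*=0$. It remains to treat $p=3$.

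**Step 1: a Lyapunov function.** We use the classical spectral factorization behind the positive real lemma. Let $\chi(s)=\det(sI-A)$, and write
$$2\operatorname{Re}H_\beta(j\omega)=|\psi(j\omega)|^2/|\chi(j\omega)|^2,$$
where $\psi$ is a real polynomial with all its zeros in the closed right half-plane. The limit hypothesis gives $\deg\psi=n-1$.

By controllability, $\psi/\chi=\ell(sI-A)^{-1}b$ for some row vector $\ell$, and $\ell b\ne0$. The polynomials $\psi$ and $\chi$ are coprime, so $(A,\ell)$ is observable. Thus $A^\top P+PA=-\ell^\top\ell$ has a solution $P>0$.

The stable, strictly proper functions $b^\top P(sI-A)^{-1}b$ and $H_\beta$ have the same real part on the imaginary axis. They are therefore equal, and controllability gives $Pb=b+\beta c^\top$. Hence $V=\operatorname{tr}(X^\top PX)$ satisfies $\dot V=-|\ell X|^2$ between resets. At a reset, (3) gives
$$V^+-V=2\langle m,x+\beta e\rangle+|m|^2\le0 .$$

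**Step 2: a limiting trajectory.** It suffices to find a time in which $V$ halves along every solution, for every frame and every $\gamma$. Suppose there is no such time. For each integer $k\ge1$, some solution then has $\frac12\le V\le1$ on $[0,2k^2]$. On one of $k$ consecutive subintervals of length $2k$, the drop of $V$ is at most $1/(2k)$. Recentering gives solutions $X^k$ on $[-k,k]$ with
$$\tfrac12\le V(X^k)\le1,\qquad\int_{-k}^k|\ell X^k|^2dt\to0 .$$

The last $n-1$ rows of $X^k$ do not jump and are uniformly Lipschitz. Along a subsequence, they converge locally uniformly. Since $\ell b\ne0$, the first row then converges in $L^2_{\rm loc}$. The limit $X$ is bounded and nonzero, and $\ell X=0$.

The first row of $X$ is thus a linear function of the others, which consequently solve an autonomous linear differential equation on $\mathbb R$. Being bounded, $X$ is a trigonometric polynomial. It satisfies
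$$\dot X=AX+b\mu^\top \tag{20}$$
for a trigonometric polynomial $\mu$, and $\mu\ne0$ because $A$ is Hurwitz.

The identity $\ell X=0$ forces $\psi(j\omega)=0$ at every frequency of $\mu$. Writing $E_l=E(j\omega_l)$, we obtain
$$\mu=\operatorname{Re}\sum_{l=1}^2a_le^{j\omega_lt},\qquad e=\operatorname{Re}\sum_{l=1}^2E_la_le^{j\omega_lt},$$
where $a_1,a_2\in\mathbb C^3$ are not both zero.

**Step 3: the zero-crossing constraint.** By (3), $\langle x,e\rangle$ does not jump along $X^k$. Each $X^k$ therefore satisfies, in the sense of distributions,
$$\frac d{dt}\langle x,e\rangle=\langle X^\top A^\top b,e\rangle+\langle x,X^\top A^\top c^\top\rangle .$$
This identity survives strong $L^2_{\rm loc}$ convergence. Comparing it with (20) gives $\langle\mu(t),e(t)\rangle=0$ for all $t$.

The frequencies $0$, $2\omega_1$, $2\omega_2$, $\omega_1+\omega_2$ and $\omega_2-\omega_1$ are distinct. The corresponding coefficients of $\langle\mu,e\rangle$ must vanish:
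$$\operatorname{Re}E_1\,|a_1|^2+\operatorname{Re}E_2\,|a_2|^2=0,\qquad E_1\,a_1^\top a_1=E_2\,a_2^\top a_2=0,$$
$$(E_1+E_2)\,a_1^\top a_2=0,\qquad(\bar E_1+E_2)\,\bar a_1^\top a_2=0 .$$
The first equation shows that both $a_l$ are nonzero. The scalar factors in the other four are nonzero by hypothesis. Hence $\operatorname{Re}a_1$, $\operatorname{Im}a_1$, $\operatorname{Re}a_2$ and $\operatorname{Im}a_2$ are four nonzero, mutually orthogonal vectors in $\mathbb R^3$. This is impossible. ∎

## Appendix IV. Proof of Theorem 3

A zero of a map $\mathbb R^2\to\mathbb R^2$ is called nondegenerate if the Jacobian there is invertible.

**Lemma 2.** Let $\omega_r=0$, $C_s=1$ and $\alpha<0$. Let $s_0$ be a nondegenerate zero of $s\mapsto\Lambda(s)-\operatorname{Re}s$, with $\operatorname{Re}s_0>0$ and $\operatorname{Im}s_0\ne0$. Then, for all large $\nu$, the frame (11) admits a regular solution whose growth rate tends to $\operatorname{Re}s_0$ as $\nu\to\infty$.

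*Proof.* By (5),
$$\operatorname{Re}W=|W|^2(\operatorname{Re}s-\operatorname{Re}\Lambda),\qquad\operatorname{Re}E=\operatorname{Re}\Lambda\operatorname{Re}W-\operatorname{Im}\Lambda\operatorname{Im}W .$$
Also $W(s_0)=1/(j\operatorname{Im}s_0)$. Thus $s_0$ is a nondegenerate zero of $(\operatorname{Re}W,\operatorname{Re}E)$, and $E(s_0)\ne0$.

The analytic functions $W_h,E_h$ of Appendix II converge to $W,E$ together with their derivatives. For small $h$, the equations
$$\operatorname{Re}E_h(s)=0,\qquad h+(1-\gamma)\operatorname{Re}W_h(s)=0$$
therefore have a unique solution $s(h)$ near $s_0$. It is continuous in $h$ and tends to $s_0$ as $h\to0$.

Identify $\mathbb R^2$ with $\mathbb C$ and take $X=h\Phi_{s(h)}$. The two equations are exactly (4) at $t=0$, and hence at every multiple of $h$. Multiply $X$ by a complex number of modulus one so that $e(0)>0$.

By (13) and $E(s_0)\neq0$, the trigger never vanishes, and the derivative of its continuous argument is bounded uniformly for small $h$. Put
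$$\nu=\operatorname{Im}s(h)+\frac\pi{2h},\qquad\phi(t)=\nu t-\arg e(t).$$
Then $\phi$ is strictly increasing, $\phi(0)=0$, and $\phi(t+h)=\phi(t)+\pi/2$.

The two channels thus cross zero alternately, exactly at the multiples of $h$. In the plane, the direction orthogonal to $e$ is unique up to sign, so each jump is the reset of the channel that crosses. The solution is regular and has growth rate $\operatorname{Re}s(h)$. As $h\downarrow0$, the speed $\nu$ takes every sufficiently large value. ∎

It remains to find $s_0$ when $T>0$. Let $r\ge1$ be the relative degree of $L$. For some real $K\ne0$,
$$\Lambda(s)=Ks^{-r}e^{-sT}(1+o(1))$$
as $|s|\to\infty$ in any vertical strip. Choose $y_k\to\infty$ such that
$$\varepsilon_k:=K(jy_k)^{-r}e^{-jy_kT}$$
is real and positive. Then $\varepsilon_k\to0$, and $\Lambda(jy_k+w)/\varepsilon_k\to e^{-Tw}$ locally uniformly in $w$, together with its derivative.

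Substitute $s=\varepsilon_k\xi+j(y_k+\eta)$. The maps
$$(\xi,\eta)\mapsto\frac{\Lambda(s)-\operatorname{Re}s}{\varepsilon_k}$$
converge locally in $C^1$ to $e^{-jT\eta}-\xi$. Since $T>0$, this limit has a nondegenerate zero at $(1,0)$. For a fixed large $k$, we obtain a nondegenerate zero $s_0$ with $\operatorname{Re}s_0>0$ and $\operatorname{Im}s_0\ne0$. Lemma 2 gives the theorem with $\sigma_0=\frac12\operatorname{Re}s_0$. ∎
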